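# Refinable Approximation from Every Set of Sensors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that each of $n$ sensors stores one linear projection of a data vector $\mathbf u$ with $\|\mathbf u\|_\infty\le M\|\mathbf u\|_2$. Wang, Garofalakis and Ramchandran showed that, with sparse random projections, a small set of sensors fixed in advance yields a near-best $k$-term approximation in any orthonormal basis. We ask that *all* small sets work simultaneously, with high probability for each fixed $\mathbf u$.

If the sensors draw their projections independently, from any distributions, this requires sets of size $\Omega(n)$, even for $k=1$ and $M=O(\sqrt{\log n/n})$. In contrast, we construct a matrix with independent *columns* for which every set of $O(\alpha^{-1}k\log(en/k))$ sensors gives excess squared error at most $\alpha\|\mathbf u\|_2^2$, for all $k$ at once. A sensor depends on $O(\alpha^{-1}nM^2\log n)$ data values on average. This is optimal, even among nonlinear schemes, when $k\ge2$, $\alpha\le1/8$, $2/n\le M^2\le\alpha n^{-\Omega(1)}$ and at most $n^{1-\Omega(1)}$ sensors are queried. The stored numbers use $O(\log^2n)$ bits. The decoder takes time exponential in $k\log(en/k)$, and a polynomial-time decoder loses a factor $k$ in the excess error.

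**Keywords:** sparse random projections, sensor networks, refinable approximation, adversarial erasures, lower bounds

## 1. INTRODUCTION

Suppose a collector wants an approximation of the field measured by a sensor network, but has no control over which sensors it can reach. Wang, Garofalakis and Ramchandran [1] proposed that each sensor store a sparse random projection of the data. If the energy is well spread, $O(\log n)$ packets per sensor suffice to compute the projections, and $\mathrm{poly}(k,\log n)$ of them give a near-best $k$-term approximation. The collector selects $k$ and the basis afterwards. The scheme is described in [1] as a real-valued erasure code, decodable from any sufficiently large subset.

The theorem of [1] concerns a subset chosen independently of the projections, and it does not extend to all subsets. For constant data $\mathbf u$, a row with about $\log n$ random signs sums to zero with probability $\Theta(1/\sqrt{\log n})$. Hence about $n/\sqrt{\log n}$ sensors cannot distinguish $\mathbf u$ from $-\mathbf u$. This matters if failures depend on the stored values, or if an adversary decides which sensors survive.

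We make three contributions. First, we show that the difficulty is shared by all matrices with independent rows that are oblivious to the basis. Such matrices require $\Omega(n)$ queries, even if they are dense and the rows have different distributions. To reduce the number of queries to $L$, independent sensors must each store $\Omega(\log(n/L))$ projections.

Second, we remove the difficulty by changing the distribution of the columns, which remain independent. We attach sparse projections to the nodes of a binary tree, and each sensor stores a weighted sum along one path. Every set of sensors then reveals a rooted subtree of proportional size. Rooted subtrees are few enough that all of them are good at once. Thus the push-based and pull-based approaches of [1], which are interchangeable for a fixed query set, have very different power when every set must work.

Third, we determine the sparsity that the stronger guarantee needs, up to a constant factor, in the parameter range of Corollary 1. For a fixed query set, the bound of [1] on the number of queries is inversely proportional to the number of packets. For all sets, the optimal trade-off is exponential.

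Section 2 gives the model and earlier work. Section 3 states the results, and Section 4 describes the distributed algorithm. Section 5 compares the schemes, and Section 6 contains the proofs.

## 2. PROBLEM SETUP

Sensor $j$ measures a real value $u_j$, for $1\le j\le n$. We take $n$ to be a power of two and write $\log$ for the base-2 logarithm.

### 2.1 Compressible Data

As in [1], the data obeys the peak condition

$$\|\mathbf u\|_\infty\le M\|\mathbf u\|_2,\qquad n^{-1/2}\le M\le1. \tag{1}$$

For an orthonormal transform $\Psi$, let $\boldsymbol\theta=\Psi\mathbf u$, and let $\mathbf u^{(k)}$ be the best $k$-term approximation of $\mathbf u$. We seek an estimate with

$$\|\mathbf u-\hat{\mathbf u}\|_2^2\le\|\mathbf u-\mathbf u^{(k)}\|_2^2+\alpha\|\mathbf u\|_2^2,\qquad 0<\alpha\le1. \tag{2}$$

If the first term is at most $\eta\|\mathbf u\|_2^2$, then $\alpha=\epsilon\eta$ gives the error $(1+\epsilon)\eta\|\mathbf u\|_2^2$ of [1]. We do not require $\hat{\mathbf u}$ to have only $k$ terms.

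The encoder's randomness is independent of $\mathbf u$ and $\Psi$. The decoder knows this randomness, $\Psi$, the queried set $S$, and the values stored in $S$. A scheme **decodes from every $L$ sensors** if, for each $\Psi$ and each $\mathbf u$ satisfying (1),

$$\Pr\big[\text{(2) holds for all }S\text{ with }|S|=L\big]\ge2/3 .$$

### 2.2 Random Projections and Erasures

Compressed sensing [2, 3] uses $O(k\log(en/k))$ dense projections. Davenport et al. [4] showed that Gaussian matrices are *democratic*, meaning that they tolerate a limited number of adversarial row deletions. Voroninski and Xu [5] allow half of the rows to be deleted. Han and Xu [6] allow any fixed fraction, with a lower isometry constant that decays as the square of the surviving fraction. There are related results for frames [7, 8], and for sparse matrices with a small fraction of erasures [9].

Here the surviving fraction can be as small as $O(\log n/n)$. For exactly $k$-sparse data, any $2k$ rows of a generic dense matrix would suffice. The obstacle for such matrices is the tail $\mathbf u-\mathbf u^{(k)}$.

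### 2.3 Distributed Data Processing

The **degree** of a scheme is the expected number of data values on which a sensor's stored content depends, averaged over the sensors. The dependency sets may be random but do not depend on the data. When each packet carries a multiple of one data value, as in [1], the degree is the number of packets per sensor, apart from the sensor's own value. Our lower bound on degree does not bound communication if relays may combine packets.

Decentralized erasure codes [10] also let data nodes act independently, and their guarantee is for a fixed query set. For a single $k$ known in advance, one could encode a short sketch with a real MDS code. The degree then grows with $k$, and additional sensors give no refinement. Priority encoding transmission [11] is refinable from every subset, but it divides each packet among separate codes for the priority levels.

We use several existing ideas. Geometric weights come from superposition coding [12], and the small number of rooted subtrees is exploited in model-based compressed sensing [13]. Our decoder takes medians of means [14] over a set of directions, as in [15], and keeps $2k$ coefficients, as in [16]. Theorem 3 is similar in spirit to degree bounds for dispersers [17]. Nested regions are suggested in [1] for a different purpose, namely local approximation.

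## 3. NESTED SPARSE RANDOM PROJECTIONS

An estimate based on $L$ independent projections typically fails with probability $e^{-\Theta(L)}$. There are $e^{\Theta(L\log(n/L))}$ query sets, which is too many for a union bound. We arrange that each query set reveals one of only $e^{cL}$ collections of independent projections, where $c$ can be made small.

### 3.1 Main Results

Let $q$ be the least power of two with $q\ge2^{21}/\alpha$. (Constants are not optimized.) Let $H\ge0$ be an integer with $q2^H\le n$. For $0\le h\le H$, split the sensors into consecutive intervals of length $q2^{H-h}$, called **cells** of depth $h$. Under inclusion, the cells form a binary forest with $r=n/(q2^H)$ roots. Write $h(v)$ for the depth of cell $v$. A set of cells is **closed** if it contains all ancestors of its members.

Each cell $v$ has a matrix $A_v\in\mathbb R^{q\times n}$. All entries are independent, with the distribution used in [1]:

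$$\pm\sqrt s\ \text{ with probability }\tfrac1{2s}\text{ each},\qquad 0\ \text{ otherwise},\qquad s=M^{-2}. \tag{3}$$

Stack these matrices into $A\in\mathbb R^{N\times n}$, where $N<2n$. Set

$$\tau=n^{-6},\qquad\rho=n^{-8},\qquad\delta=\rho\tau,\qquad\lambda=\delta^{H+1}.$$

For $\mathbf x=(\mathbf x_v)\in\mathbb R^N$, with one block $\mathbf x_v\in\mathbb R^q$ per cell, define

$$(G\mathbf x)_i=\sum_{v\ni i}\delta^{h(v)}\langle\mathbf g_{i,v},\mathbf x_v\rangle, \tag{4}$$

where the $\mathbf g_{i,v}$ are independent and uniform in $[-1,1]^q$. Our projection matrix is $\Phi=GA\in\mathbb R^{n\times n}$.

Lemma 1 says that many outputs of $G$ can be small only if the input is small on a large closed set. Let $T(\mathbf x)$ be the largest closed set of cells on which $\|\mathbf x_v\|_\infty\le\tau$.

**LEMMA 1.** *With probability at least $1-1/n$ over $G$, every $\mathbf x$ with $\|\mathbf x\|_\infty\le1$ satisfies*

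$$\#\{i:|(G\mathbf x)_i|\le\lambda\}<q\,(2r+5|T(\mathbf x)|). \tag{5}$$

From now on, fix a $G$ with this property. Let $G_S$ denote its rows indexed by $S$.

**THEOREM 1.** *For every set $S$ of sensors there is a closed set $T_S$, with $|T_S|\ge(|S|/q-2r)/5$, and a linear estimator with the following property. For all $\mathbf x$ and $\mathbf e$, the estimate $\hat{\mathbf x}$ computed from $G_S\mathbf x+\mathbf e$ satisfies*

$$\|\hat{\mathbf x}_v-\mathbf x_v\|_\infty\le8n^{-4}\big(\|\mathbf x\|_2+\|\mathbf e\|_2/\lambda\big)\qquad\text{for all }v\in T_S .$$

*Both $T_S$ and $\hat{\mathbf x}$ are computable with polynomially many arithmetic operations.*

The next lemma decodes from all members of a small family at once.

**LEMMA 2.** *Fix $\Psi$, data $\mathbf u$ satisfying (1), and $k\le n/2$. Let $A_v$ be independent $q\times n$ matrices with entries (3), and put*

$$\mathbf Z_v=A_v^TA_v\mathbf u/q,\qquad\beta=(3\cdot2^{10}/q)^{1/2}\|\mathbf u\|_2 .$$

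*Let $\mathcal T$ be a fixed family of $t$-element index sets with $\log|\mathcal T|+k\log(5en/k)\le3t$. With probability at least $1-2^{-t}$, for every $T\in\mathcal T$, an estimate satisfying (2) can be computed from any vectors $(\hat{\mathbf Z}_v)_{v\in T}$ with $\|\hat{\mathbf Z}_v-\mathbf Z_v\|_2\le\beta$.*

Together these give our main upper bound.

**THEOREM 2.** *The matrix $\Phi=GA$ has i.i.d. columns and degree at most $(H+1)qnM^2$. Let*

$$L_k=7n2^{-H}+5q\lceil k\log(5en/k)\rceil .$$

*Fix $\Psi$ and data $\mathbf u$ satisfying (1). With probability at least $1-1/n$, both statements below hold, even if each stored value is perturbed arbitrarily by at most $\lambda\|\mathbf u\|_2$.*

*(a) For every $k\le n/2$, every set of at least $L_k$ sensors yields an estimate satisfying (2).*

*(b) For every $k\le n/2$, every set of at least $L_1$ sensors yields, with polynomially many arithmetic operations, an estimate satisfying (2) with $k\alpha$ in place of $\alpha$.*

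For $H=\log(n/q)$, the degree is $O(\alpha^{-1}nM^2\log n)$ and $L_k=O(\alpha^{-1}k\log(en/k))$. In particular, $O(\log n)$ packets per sensor suffice when $M=O(n^{-1/2})$ and $\alpha$ is constant.

Our first lower bound allows sensors to store arbitrary functions of the values they read, with no limit on storage.

**THEOREM 3.** *Let $k\ge2$ and $2/n\le M^2\le\alpha\le1/8$. Every scheme that decodes from every $L$ sensors has degree*

$$d\ \ge\ \frac{nM^2}{48\alpha}\,\log\frac1{L/n+M^2/(4\alpha)} .$$

*This holds already for one fixed basis known to the sensors.*

Our second lower bound concerns linear schemes of arbitrary degree.

**THEOREM 4.** *For each $\eta\in(0,1)$ there is a constant $C$ with the following property. Suppose sensor $i$ stores $\Phi_i\mathbf u$, where $\Phi_1,\dots,\Phi_n\in\mathbb R^{B\times n}$ are independent random matrices with arbitrary distributions. Let $1\le L\le ne^{-CB}$. Then there is an orthonormal basis such that, for every decoder, some $\mathbf u\ne0$ satisfies*

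$$\|\mathbf u\|_\infty\le5\sqrt{(\ln n)/n}\;\|\mathbf u\|_2,\qquad\|\mathbf u-\mathbf u^{(1)}\|_2^2\le\eta\|\mathbf u\|_2^2,$$

*and with probability at least $2/5$, some set of $L$ sensors gives $\|\mathbf u-\hat{\mathbf u}\|_2^2\ge\frac12\|\mathbf u\|_2^2$.*

Taking $B=1$ and $\eta=1/8$ shows that independent rows need $L=\Omega(n)$ whenever $\alpha\le1/4$ and $M\ge5\sqrt{(\ln n)/n}$.

## 4. DISTRIBUTED ALGORITHM

The matrix $G$ is a fixed part of the protocol. The sensors know $\alpha$, $M$ and $H$, but need neither $k$ nor $\Psi$.

**Push-based algorithm:**

- Data node $j$ privately draws column $j$ of $A$ and multiplies it by $G$ to obtain column $j$ of $\Phi$.
- It transmits $\Phi_{ij}u_j$ to each sensor $i$ with $\Phi_{ij}\neq0$.
- Each sensor keeps the total of its incoming packets.

This is Algorithm I of [1] with a new column distribution. A data node now addresses whole cells. All nodes have the same expected load, although the few that select a shallow cell have many recipients.

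### 4.1 Pull-Based Algorithms

If each sensor independently decides what to request and how to weight it, Theorem 4 applies. For constant $\alpha$, its bound $B=\Omega(\log(n/L))$ is tight whenever $k\log(5en/k)\le L\le n/2$.

To see this, let each sensor store $A_v\mathbf u$ for $j=\lceil\log(en/L)\rceil$ private matrices $A_v$. A set of $L$ sensors supplies $t=jL$ such blocks, and there are at most $\binom nL\le2^t$ sets. Lemma 2 applies, so $B=qj$ suffices.

### 4.2 Communication versus Query Latency

**COROLLARY 1.** *Fix $c>0$. Let $\alpha\le1/8$, $2/n\le M^2\le\alpha n^{-c}$ and $2\le k\le n/2$. Suppose $C_0\alpha^{-1}k\log(en/k)\le L\le n/2$, where $C_0$ is a sufficiently large absolute constant. The least degree of a scheme that decodes from every $L$ sensors is*

$$\Theta\!\left(\frac{nM^2}{\alpha}\log\frac nL\right),$$

*with constants depending only on $c$.*

In this range, each additional $\Theta(nM^2/\alpha)$ packets per sensor halve the number of sensors that must be queried.

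## 5. COMPARISONS

The table compares schemes that store one projection per sensor. The second row assumes $\alpha\le1/4$ and $M\ge5\sqrt{(\ln n)/n}$. The last row applies Theorem 2(b) with accuracy $\alpha/K$, for a known bound $K\ge k$.

| Scheme | Query sets | Degree | Sensors queried |
|---|---|---|---|
| [1], with $s=M^{-2}$ | one fixed set | $nM^2$ | $O(\alpha^{-2}k^2\log n)$ |
| Independent rows | all | arbitrary | $\Omega(n)$ |
| Theorem 2(a) | all | $O(\alpha^{-1}nM^2\log n)$ | $O(\alpha^{-1}k\log(en/k))$ |
| Theorem 2(b) | all | $O(\alpha^{-1}KnM^2\log n)$ | $O(\alpha^{-1}K\log n)$ |

The construction has two further costs. The decoder in part (a) solves a linear program with up to $2(5en/k)^k$ constraints. Also, stored values are at most $2n^2\|\mathbf u\|_2$ in magnitude and are kept to accuracy $\lambda\|\mathbf u\|_2$, which takes $O((H+1)\log n)$ significant bits. The separation between push and pull is therefore in the number of linear projections. We do not claim a separation in stored bits.

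## 6. PROOFS

PROOF **Lemma 1.** Let $\Gamma$ consist of $0$ and the numbers $\pm(1+\rho)^{-j}$, $j=0,1,\dots$, of magnitude at least $\lambda$. Since $n\ge q\ge2^{21}$,

$$|\Gamma|\le3+4\rho^{-1}\ln(1/\lambda)\le n/\rho .$$

For $\mathbf z\in\mathbb R^N$, let $\mathbf z^{[i]}$ be its restriction to the cells containing $i$, and let $\mathbf g_i=(\mathbf g_{i,v})_{v\ni i}$. Say that sensor $i$ *misses* $\mathbf z$ if

$$\mathbf z^{[i]}\ne0\quad\text{and}\quad|\langle\mathbf g_i,\mathbf z^{[i]}\rangle|\le5n\rho\|\mathbf z^{[i]}\|_\infty .$$

For fixed $\mathbf z$, these events are independent. Each has probability at most $5n\rho$, as we see by conditioning on all entries of $\mathbf g_i$ except the one multiplying a largest entry of $\mathbf z^{[i]}$.

At most $(2n^2/\rho)^p$ vectors in $\Gamma^N$ have $p$ or fewer nonzero entries. The probability that one of them is missed by $2p$ sensors is at most

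$$(2n^2/\rho)^p\,n^{2p}\,(5n\rho)^{2p}=(50/n^2)^p .$$

The sum over $p\ge1$ is at most $1/n$. Assume that none of these events occurs.

Fix $\mathbf x$ with $\|\mathbf x\|_\infty\le1$, and let $T=T(\mathbf x)$ and $t=|T|$. Let $U$ consist of the roots and all children of cells in $T$. Then $T\subseteq U$ and $|U|\le r+2t$. Put $\mathbf z_v=\delta^{h(v)}\mathbf x_v$ for $v\in U$, and $\mathbf z_v=0$ otherwise. Obtain $\tilde{\mathbf z}\in\Gamma^N$ by replacing entries of magnitude below $\lambda$ with zero, and rounding the others up in magnitude. It has at most $p=q(r+2t)$ nonzero entries.

At most $qt$ sensors lie in depth-$H$ cells of $T$. Consider any other sensor $i$ with $|(G\mathbf x)_i|\le\lambda$. Let $v$ be the shallowest cell that contains $i$ and is not in $T$. By maximality of $T$ we have $\|\mathbf x_v\|_\infty>\tau$, so

$$\|\mathbf z^{[i]}\|_\infty>\tau\delta^{h(v)}\ge\lambda/\rho. \tag{6}$$

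The cells of $U$ containing $i$ are exactly $v$ and its ancestors. Bounding the deeper terms of (4) gives

$$|\langle\mathbf g_i,\mathbf z^{[i]}\rangle|\le\lambda+N\delta^{h(v)+1}\le3n\rho\|\mathbf z^{[i]}\|_\infty .$$

By (6), rounding changes each entry of $\mathbf z^{[i]}$ by at most $\rho\|\mathbf z^{[i]}\|_\infty$, and it does not decrease the largest magnitude. It therefore changes the inner product by at most $2n\rho\|\mathbf z^{[i]}\|_\infty$, and sensor $i$ misses $\tilde{\mathbf z}$. There are fewer than $2p$ such sensors. Since $2p+qt=q(2r+5t)$, this proves (5). $\square$

PROOF **Theorem 1.** Define

$$Q=I+\lambda^{-2}G_S^TG_S,\qquad\mathcal E=\{\mathbf x:\mathbf x^TQ\mathbf x\le1\}.$$

For each coordinate $c$, let $\omega_c=\max_{\mathbf x\in\mathcal E}x_c=\sqrt{(Q^{-1})_{cc}}$, attained at $\mathbf p_c\in\mathcal E$. Let $T_S$ be the largest closed set of cells all of whose coordinates have $\omega_c\le8n^{-4}$.

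To bound its size, put $\mathbf x^*=N^{-1}\sum_c\xi_c\mathbf p_c$, with the $\xi_c$ independent and uniform in $[-1,1]$. Then $\mathbf x^*\in\mathcal E$. Conditioning on all variables but $\xi_c$ gives

$$\Pr\big[|x^*_c|\le\omega_c/(2N^2)\big]\le1/(2N).$$

So some $\mathbf x^*\in\mathcal E$ satisfies $\omega_c\le8n^2|x^*_c|$ for every $c$. It follows that $T(\mathbf x^*)\subseteq T_S$. Membership in $\mathcal E$ implies $\|\mathbf x^*\|_\infty\le1$ and $|(G\mathbf x^*)_i|\le\lambda$ for all $i\in S$. By (5), $|S|<q(2r+5|T_S|)$.

Given $\mathbf y=G_S\mathbf x+\mathbf e$, set $\hat{\mathbf x}=\lambda^{-2}Q^{-1}G_S^T\mathbf y$. Write

$$F=\begin{pmatrix}I\\ \lambda^{-1}G_S\end{pmatrix},\qquad\mathbf b=\begin{pmatrix}-\mathbf x\\ \lambda^{-1}\mathbf e\end{pmatrix}.$$

Then $Q=F^TF$ and $\hat{\mathbf x}-\mathbf x=Q^{-1}F^T\mathbf b$. Thus $F(\hat{\mathbf x}-\mathbf x)$ is an orthogonal projection of $\mathbf b$, and $\hat{\mathbf x}-\mathbf x\in\|\mathbf b\|_2\,\mathcal E$. Hence $|\hat x_c-x_c|\le\omega_c\|\mathbf b\|_2$, which gives the claim. $\square$

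PROOF **Lemma 2.** We use the moment formula of [18], proved as Lemma 1 of [1]. For a unit vector $\mathbf w$, the variable $\langle\mathbf Z_v,\mathbf w\rangle$ has mean $\langle\mathbf u,\mathbf w\rangle$ and variance

$$\frac1q\Big(\langle\mathbf u,\mathbf w\rangle^2+\|\mathbf u\|_2^2+(s-3)\sum_ju_j^2w_j^2\Big)\le\frac{3\|\mathbf u\|_2^2}q .$$

The inequality uses (1) and $sM^2=1$. By Chebyshev's inequality, the variable deviates from its mean by more than $\beta$ with probability at most $2^{-10}$. For fixed $T$, the probability that this happens for at least half of the $v\in T$ is at most $2^t2^{-5t}=2^{-4t}$.

Let $W$ be a union of $\frac12$-nets of the unit spheres of all $k$-dimensional coordinate subspaces, with $|W|\le\binom nk5^k\le(5en/k)^k$. Apply the preceding bound to the directions $\Psi^T\mathbf w$. With probability at least $1-2^{-t}$,

$$\Big|\operatorname{median}_{v\in T}\langle\Psi\hat{\mathbf Z}_v,\mathbf w\rangle-\langle\boldsymbol\theta,\mathbf w\rangle\Big|\le2\beta\qquad\text{for all }T\in\mathcal T,\ \mathbf w\in W. \tag{7}$$

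The decoder chooses $\tilde{\boldsymbol\theta}$ to minimize the largest discrepancy, over $W$, between $\langle\tilde{\boldsymbol\theta},\mathbf w\rangle$ and the corresponding median. Then $|\langle\tilde{\boldsymbol\theta}-\boldsymbol\theta,\mathbf w\rangle|\le4\beta$ on $W$. By the net property, with $\gamma=8\beta$,

$$\|(\tilde{\boldsymbol\theta}-\boldsymbol\theta)_J\|_2\le\gamma\qquad\text{whenever }|J|\le k. \tag{8}$$

Now let $J$ index the $2k$ largest magnitudes in $\tilde{\boldsymbol\theta}$, and output $\hat{\mathbf u}=\Psi^T\tilde{\boldsymbol\theta}_J$. Let $I$ index the $k$ largest magnitudes in $\boldsymbol\theta$. Put $a=\|\boldsymbol\theta_{I\setminus J}\|_2$ and $b=\|\boldsymbol\theta_{J\setminus I}\|_2$. Since $|J\setminus I|\ge2|I\setminus J|$, the choice of $J$ gives

$$a\le\gamma+\|\tilde{\boldsymbol\theta}_{I\setminus J}\|_2\le\gamma+\|\tilde{\boldsymbol\theta}_{J\setminus I}\|_2/\sqrt2\le2\gamma+b/\sqrt2 .$$

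Therefore $a^2\le b^2+8\gamma^2$, and

$$\|\mathbf u-\hat{\mathbf u}\|_2^2-\|\mathbf u-\mathbf u^{(k)}\|_2^2=\|(\tilde{\boldsymbol\theta}-\boldsymbol\theta)_J\|_2^2+a^2-b^2\le10\gamma^2. \tag{9}$$

Finally, $10\gamma^2=640\beta^2\le2^{21}\|\mathbf u\|_2^2/q\le\alpha\|\mathbf u\|_2^2$. $\square$

PROOF **Theorem 2.** The columns of $GA$ are i.i.d. because $G$ is fixed. A sensor lies in $H+1$ cells, and each $A_v$ has $qnM^2$ nonzero entries in expectation. This bounds the degree.

A closed set of $t$ cells is specified by exploring the forest from its roots and answering at most $r+2t$ membership questions. There are thus at most $2^{r+2t}$ such sets. Hence Lemma 2 applies to the closed sets of size

$$t_k=r+\lceil k\log(5en/k)\rceil .$$

Its conclusions hold for all $k\le n/2$, except with probability

$$\sum_k2^{-t_k}\le\sum_k\Big(\frac k{5en}\Big)^k\le\frac1n\sum_{k\ge1}k(5e)^{-k}\le\frac1n .$$

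Let $|S|\ge L_k=q(2r+5t_k)$. By Theorem 1, $|T_S|\ge t_k$. The first $t_k$ cells of $T_S$, in order of depth, form a closed set $T$.

The collector observes $G_S\mathbf x+\mathbf e$ with $\mathbf x=A\mathbf u$. Every row of $A$ has norm at most $\sqrt{sn}\le n$, so

$$\|\mathbf x\|_2+\|\mathbf e\|_2/\lambda\le(\sqrt2\,n^{3/2}+\sqrt n)\|\mathbf u\|_2\le2n^{3/2}\|\mathbf u\|_2 .$$

For $v\in T$, put $\hat{\mathbf Z}_v=A_v^T\hat{\mathbf x}_v/q$. Theorem 1 gives $\|\hat{\mathbf Z}_v-\mathbf Z_v\|_2\le16n^{-3/2}\|\mathbf u\|_2$, which is at most $\beta$ because $q\le n$. Lemma 2 now proves (a).

For (b), use $t_1$ cells and let $\tilde{\boldsymbol\theta}$ be the coordinatewise median of the vectors $\Psi\hat{\mathbf Z}_v$. The net for $k=1$ contains all coordinate vectors, so (7) gives $\|\tilde{\boldsymbol\theta}-\boldsymbol\theta\|_\infty\le2\beta$. Then (8) holds for every $k$ with $\gamma=2\beta\sqrt k$. By (9), the excess error is at most $40k\beta^2\le k\alpha\|\mathbf u\|_2^2$. $\square$

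PROOF **Theorem 3.** Let $m=2^\ell$ be the least power of two exceeding $4\alpha/M^2$. Then $m\le8\alpha/M^2\le n/2$. Divide the last $n/2$ coordinates into $n/(2m)$ blocks, and identify each block with $\mathbb F_2^\ell$. For a block $b$ and $a\in\mathbb F_2^\ell$, let $\boldsymbol\chi_{b,a}$ equal $(-1)^{a\cdot j}$ at position $j$ of that block, and zero elsewhere. Let $\mathbf f$ be the indicator of the first $n/2$ coordinates. These vectors are orthogonal. Normalize them and extend them to a basis.

Put $\mu=M\sqrt{n/2}\ge1$ and $\mathbf u_{b,a}=\mathbf f+\mu\boldsymbol\chi_{b,a}$. These signals have two nonzero coefficients and satisfy (1). Since $\mu^2m>2\alpha n$, for $a\ne a'$ we have

$$\|\mathbf u_{b,a}-\mathbf u_{b,a'}\|_2^2=2\mu^2m>4\alpha(n/2+\mu^2m)=4\alpha\|\mathbf u_{b,a}\|_2^2 .$$

So no estimate satisfies (2) for both signals.

Fix all randomness of the scheme. Suppose sensor $i$ reads $d_{i,b}$ positions of block $b$, and let $d_b=n^{-1}\sum_id_{i,b}$. At least $m2^{-d_{i,b}}-1$ nonzero vectors of $\mathbb F_2^\ell$ are orthogonal to all these positions. By averaging and convexity, a single nonzero vector $c$ has this property for at least $n(2^{-d_b}-1/m)$ sensors. For every $a$, these sensors read identical values from $\mathbf u_{b,a}$ and $\mathbf u_{b,a+c}$.

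Call a signal *served* if all sets of $L$ sensors decode it correctly. If $n(2^{-d_b}-1/m)\ge L$, at most half of the signals of block $b$ are served. Thus a block in which more than half are served has

$$d_b\ge\log\frac1{L/n+1/m}.$$

Let $\phi$ be the fraction of such blocks. The fraction of served signals is at most $(1+\phi)/2$, and its expectation is at least $2/3$. Hence $\mathrm E\phi\ge1/3$. We may assume that the logarithm in the theorem is positive. Then

$$d\ge\mathrm E\sum_bd_b\ge\frac n{6m}\log\frac1{L/n+1/m},$$

and $4\alpha/M^2<m\le8\alpha/M^2$ gives the result. $\square$

PROOF **Theorem 4.** Since $n\ge e^{CB}$, a large $C$ makes $n$ sufficiently large in terms of $B$ and $\eta$ for the estimates below. Let $b=2000B$ and $m=\lfloor n/(2bB)\rfloor$. We use only sensors $1,\dots,m$.

Let $P_i$ project onto the orthogonal complement of the rows of all $\Phi_j$ with $j\le m$ and $j\ne i$. For $\mathbf w\in\mathbb R^n$, define

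$$\kappa_i(\mathbf w)=\min\{\|\mathbf f\|_2^2:\ P_i\mathbf f=\mathbf f,\ \Phi_i\mathbf f=\Phi_i\mathbf w\},$$

with $\min\emptyset=\infty$. This is the energy needed to imitate $\mathbf w$ at sensor $i$ without affecting the other $m-1$ sensors.

*Step 1: a fixed signal that is cheap to imitate.* Draw $b$ further independent copies of $(\Phi_1,\dots,\Phi_m)$. Let $P$ project onto the orthogonal complement of all their rows, so that $P$ has rank at least $n/2$. Let $\mathbf w=P\mathbf g$, where $\mathbf g$ is an independent standard Gaussian vector.

Fix $i$, and define $P_i^{(\ell)}$ from copy $\ell$ in the same way as $P_i$. Put

$$Q_0=\Phi_iP_i\Phi_i^T,\qquad Q_\ell=\Phi_iP_i^{(\ell)}\Phi_i^T\quad(1\le\ell\le b),\qquad Q=\Phi_iP\Phi_i^T .$$

Given $\Phi_i$, the matrices $Q_0,\dots,Q_b$ are i.i.d. This is where independence of the sensors is used. Also, $Q\preceq Q_\ell$ for $\ell\ge1$.

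For $\varepsilon>0$, let $R_\ell=(Q_\ell+\varepsilon I)^{-1}$ and $R=\sum_{\ell=0}^bR_\ell$. The numbers $\operatorname{tr}(R_\ell R^{-1})$ are nonnegative, identically distributed, and sum to $B$. So $\operatorname{tr}(R_0R^{-1})\le1/2$ with probability at least $0.999$. On this event $R_0\preceq R/2$, and therefore

$$R/2\preceq\sum_{\ell\ge1}R_\ell\preceq b\,(Q+\varepsilon I)^{-1}.$$

Inverting gives $Q\preceq2bR^{-1}$, and hence $\operatorname{tr}(R_0Q)\le b$.

Given all the matrices, $\mathbf a=\Phi_i\mathbf w$ is centered Gaussian with covariance $Q$. Markov's inequality yields $\Pr[\mathbf a^TR_0\mathbf a>1000b]\le0.002$. As $\varepsilon\downarrow0$, the quantity $\mathbf a^TR_0\mathbf a$ increases to $\kappa_i(\mathbf w)$. Thus $\Pr[\kappa_i(\mathbf w)>1000b]\le0.002$.

Gaussian tail bounds show that, with probability at least $2/3$,

$$\|\mathbf w\|_2\ge\sqrt n/2,\qquad\|\mathbf w\|_\infty\le2\sqrt{\ln n}. \tag{10}$$

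The vector $\mathbf w$ is independent of the original matrices. We can therefore fix a $\mathbf w$ satisfying (10) and

$$\mathrm E\,\#\{i\le m:\kappa_i(\mathbf w)>1000b\}\le0.003m. \tag{11}$$

Choose an orthonormal basis containing $\mathbf w/\|\mathbf w\|_2$.

*Step 2: a coupling of the tails.* Let $\sigma=\sqrt\eta/40$ and $\mathbf u^\pm=\pm\mathbf w+\sigma\mathbf z^\pm$. Initially, $\mathbf z^+=\mathbf z^-$ is a standard Gaussian vector independent of the matrices. We update the pair in $m$ steps, as in a coupled Gibbs sampler.

Let $E_i$ be the row space of $\Phi_iP_i$, with orthogonal projector $\Pi_i$. It has dimension at most $B$ and is annihilated by every $\Phi_j$ with $j\le m$, $j\ne i$. At step $i$, replace

$$\mathbf z^\pm\ \leftarrow\ (I-\Pi_i)\mathbf z^\pm+\boldsymbol\xi^\pm,$$

where each of $\boldsymbol\xi^+$ and $\boldsymbol\xi^-$ is standard Gaussian in $E_i$, conditionally on the matrices and the past. However these two are coupled, each of $\mathbf z^\pm$ remains standard Gaussian and independent of the matrices.

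Let $\mathbf D_i=\mathbf z^+-\mathbf z^-$ just before step $i$. Earlier steps do not affect sensor $i$, so $\Phi_i\mathbf D_i=0$. Call the step *regular* if

$$\kappa_i(\mathbf w)\le1000b\quad\text{and}\quad\|\Pi_i\mathbf D_i\|_2^2\le4000B .$$

The Gaussian marginals give $\mathrm E\|\Pi_i\mathbf D_i\|_2^2\le4B$. Together with (11), this bounds the expected number of irregular steps by $0.004m$. So at least $m/2$ steps are regular with probability at least $0.992$.

In an irregular step, draw $\boldsymbol\xi^\pm$ independently. In a regular step, let $\mathbf f_i\in E_i$ attain $\kappa_i(\mathbf w)$, and put

$$\boldsymbol\Delta_i=\Pi_i\mathbf D_i-(2/\sigma)\mathbf f_i\in E_i .$$

Its norm is $O_\eta(\sqrt B)$. Couple $\boldsymbol\xi^+$ and $\boldsymbol\xi^-+\boldsymbol\Delta_i$ maximally, and call the step *successful* if they coincide. The conditional probability of success is

$$\Pr\big[|\mathcal N(0,1)|\ge\|\boldsymbol\Delta_i\|_2/2\big]\ \ge\ p:=e^{-C'B},$$

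where $C'$ depends only on $\eta$. After a successful step,

$$\Phi_i(\mathbf u^+-\mathbf u^-)=2\Phi_i\mathbf w+\sigma\Phi_i\mathbf D_i-2\Phi_i\mathbf f_i=0,$$

and later steps preserve this equality.

The number of successes minus the sum of their conditional probabilities is a martingale, with final variance at most $m/4$. By Chebyshev's inequality, there are at least $pm/4$ successes with probability at least $0.992-4/(p^2m)$. Since $m\ge n/(8000B^2)$, a large enough $C$ ensures $pm/4\ge L$ and $4/(p^2m)\le0.001$.

*Step 3: indistinguishable data.* With probability at least $0.99$, some $L$ sensors store the same values for $\mathbf u^+$ and $\mathbf u^-$, and in addition

$$\|\mathbf z^\pm\|_2\le2\sqrt n,\qquad\|\mathbf z^\pm\|_\infty\le2\sqrt{\ln n}.$$

On this event, (10) gives $\|\sigma\mathbf z^\pm\|_2\le0.1\sqrt\eta\,\|\mathbf w\|_2$. Consequently

$$0.9\|\mathbf w\|_2\le\|\mathbf u^\pm\|_2\le1.1\|\mathbf w\|_2,\qquad\|\mathbf u^\pm\|_\infty\le2.05\sqrt{\ln n},$$

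so both vectors satisfy the two conditions of the theorem. Moreover,

$$\|\mathbf u^+-\mathbf u^-\|_2\ge1.8\|\mathbf w\|_2>(\|\mathbf u^+\|_2+\|\mathbf u^-\|_2)/\sqrt2 .$$

Run the decoder with the same coins on both inputs. On the common set of sensors it returns a single estimate, whose squared error is at least $\frac12\|\mathbf u^\pm\|_2^2$ for one of the signs.

Thus, for one fixed sign, with probability at least $0.495$ the vector $\mathbf u^\pm$ satisfies the conditions and some set fails. This vector is independent of the matrices and the coins. Averaging over it gives a fixed $\mathbf u$ as required. $\square$

PROOF **Corollary 1.** Apply Theorem 2 with $H=\lceil\log(14n/L)\rceil$. For large $C_0$ we have $L\ge14q$, so $q2^H\le n$, and also $L_k\le L$. This gives the upper bound. For the lower bound, apply Theorem 3 and note that

$$L/n+M^2/(4\alpha)\le\min\big\{3/4,\ 2(L/n)^{\min(c,1)}\big\}.\qquad\square$$

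## 7. CONCLUSIONS AND FUTURE WORK

For data satisfying a peak condition, one sparse projection per sensor can support refinable approximation from every sufficiently large set of sensors, up to an additive error fixed by the encoder. Data nodes acting independently achieve this with $O(\alpha^{-1}k\log(en/k))$ queries. Independently drawn rows need a constant fraction of the network, already at peak ratio $O(\sqrt{\log n/n})$. In the range of Corollary 1, our construction has optimal degree.

Two questions remain open. We do not know whether a polynomial-time decoder can match Theorem 2(a) in every basis. We also do not know whether a single linear projection kept to $O(\log n)$ bits can give the same guarantee.

## 8. REFERENCES

[1] W. Wang, M. Garofalakis, and K. Ramchandran. Distributed Sparse Random Projections for Refinable Approximation. *IPSN*, 2007.

[2] E. Candès and T. Tao. Near-Optimal Signal Recovery from Random Projections: Universal Encoding Strategies? *IEEE Transactions on Information Theory*, 2006.

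[3] D. Donoho. Compressed Sensing. *IEEE Transactions on Information Theory*, 2006.

[4] M. Davenport, J. Laska, P. Boufounos, and R. Baraniuk. A Simple Proof that Random Matrices are Democratic. arXiv:0911.0736, 2009.

[5] V. Voroninski and Z. Xu. A Strong Restricted Isometry Property, with an Application to Phaseless Compressed Sensing. *Applied and Computational Harmonic Analysis*, 2016.

[6] B. Han and Z. Xu. Robustness Properties of Dimensionality Reduction with Gaussian Random Matrices. arXiv:1501.01695, 2015.

[7] M. Fickus and D. Mixon. Numerically Erasure-Robust Frames. arXiv:1202.4525, 2012.

[8] Y. Wang. Random Matrices and Erasure Robust Frames. arXiv:1403.5969, 2014.

[9] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Distributional Hardness Against Preconditioned Lasso via Erasure-Robust Designs. arXiv:2203.02824, 2022.

[10] A. Dimakis, V. Prabhakaran, and K. Ramchandran. Decentralized Erasure Codes for Distributed Networked Storage. arXiv:cs/0606049, 2006.

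[11] A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan. Priority Encoding Transmission. *IEEE Transactions on Information Theory*, 1996.

[12] T. Cover. Broadcast Channels. *IEEE Transactions on Information Theory*, 1972.

[13] R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde. Model-Based Compressive Sensing. *IEEE Transactions on Information Theory*, 2010.

[14] N. Alon, Y. Matias, and M. Szegedy. The Space Complexity of Approximating the Frequency Moments. *STOC*, 1996.

[15] G. Lugosi and S. Mendelson. Near-Optimal Mean Estimators with Respect to General Norms. *Probability Theory and Related Fields*, 2019.

[16] E. Price and D. Woodruff. $(1+\epsilon)$-Approximate Sparse Recovery. *FOCS*, 2011.

[17] J. Radhakrishnan and A. Ta-Shma. Bounds for Dispersers, Extractors, and Depth-Two Superconcentrators. *SIAM Journal on Discrete Mathematics*, 2000.

[18] P. Li, T. Hastie, and K. Church. Very Sparse Random Projections. *KDD*, 2006.
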